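# A Separation Principle for Automatic Generation Control and Economic Dispatch With Uncertain Inertia and Damping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing ways of embedding economic dispatch (ED) in automatic generation control (AGC) need a passivity-type condition, a small gain, or an accurate model. We show that none of these is necessary. For lossless networks and smooth strongly convex costs, we construct a distributed controller that changes only the scheduled interchanges. Its only model data are intervals, of any width, containing the inertia and damping of each bus. Whenever the existing AGC tracks its schedules with exponential stability, the closed loop converges globally and exponentially to the ED optimum, for all controller gains. A local version holds for nonlinear networks under a static bound on marginal losses. The controller contains a deadband, and nonsmoothness is unavoidable. If one bus has two possible damping values, no continuously differentiable, finite-dimensional, time-invariant scheduler with the same measurements has this property for all stable tunings of the textbook AGC. We also find, up to its endpoints, the exact range of frequency bias in which the textbook AGC is stable on every network.**

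***Index Terms*—Automatic generation control, distributed algorithm, economic dispatch, robustness, separation principle.**

## I. Introduction

A power system is balanced by two mechanisms. AGC drives the frequency to its nominal value and the net export of each area to its schedule. ED computes the cheapest schedule. The two are run on different time scales, and fast variations in net load make this separation costly.

Li, Zhao, and Chen [1] showed how to merge them. They identified the textbook AGC with a primal-dual algorithm and modified the underlying optimization problem so that its solution is the ED optimum. The identification needs a first-order turbine, known inertia, and a frequency bias equal to the damping. As they point out, the damping is uncertain in practice, and they leave the admissible range of the bias open. This is a real obstacle: Section VI shows that their economic AGC can be unstable with generator data from their own case study.

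We therefore ask a more basic question. *If all we know about an AGC is that it works, can ED be added to it without slowing the dispatch loop down?*

The difficulty is that the load is not measured. An estimate formed with the wrong inertia or damping contains part of the frequency signal. This closes a loop from frequency to schedule and back through the unknown AGC, whose gain can be arbitrarily large.

Our answer has two parts.

1. **Smooth schedulers cannot do it** (Theorem 2). Suppose the inertia or damping of one bus is uncertain, by any amount. Consider a smooth, finite-dimensional, time-invariant scheduler that does not depend on the turbine and AGC parameters. It either destabilizes some stable instance of the model in [1] or, to first order, ignores the generation at that bus.
2. **A Lipschitz scheduler can** (Theorem 4). We move the load estimate only when the measurements prove it wrong. Its total variation is then bounded by that of the load plus an initial error, whatever the frequency does. In a lossless network, any exponentially stable AGC and any exponentially stable dispatch algorithm can then be connected, and the result is exponentially stable.

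### A. Literature Review

The designs that followed [1] mostly rely on a storage function for each bus. References [2] and [3] admit higher-order turbines under dissipativity conditions. Mallada, Zhao, and Low [4] tolerate a limited damping error when the controlled loads respond instantaneously. General stable plants are treated in [5] and [6], at sufficiently small gain. Bianchi and Dörfler [7] allow every gain under a dominance condition linking the plant and the cost. See [8] for a recent survey.

The closest result is due to Yousefi and Simpson-Porco [9]. Their estimator turns feedback optimization into a cascade that is stable for every gain. It needs an exact linear model, or a reduced model whose neglected modes are fast enough, and they leave robust and nonlinear versions open. Frequency control based on a disturbance estimate also appears in [10]. Ishizaki *et al.* [11] characterize the linear add-on controllers that preserve stability in every environment, given an exact local model. Theorem 2 is in their spirit, but its destabilizing plants must belong to the physical model of [1].

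For the conventional AGC, [12] proves stability for all biases at small integral gain, and [13] gives general network-independent frequency-domain tests. Proposition 1 uses a standard positive-real argument and adds a converse.

The ingredients of our observer are classical. Signal-dependent dead zones come from robust adaptive control [14]. Moving a point only when an interval pushes it is the play operator [15]. Bounding the movement of a data-consistent estimate is the idea of consistent model chasing [16]. Our contribution is the separation theorem that these ideas yield for AGC, together with the proof that smooth designs cannot achieve it.

Section II gives the model. Section III studies the conventional AGC and smooth designs. Section IV presents the separation principle, and Section V treats hybrid AGC and losses. Section VI revisits the case study of [1].

## II. System Model

All variables are deviations from a nominal operating point. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{Var}_t(x)=\int_0^t\|\dot x\|\,ds$. A vector is *balanced* if its entries sum to zero. Loads and schedules are locally absolutely continuous, and differential relations hold almost everywhere. A load step at time zero is represented by $P^L(0)\ne0$.

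### A. Dynamic Network Model With AGC

There are $n\ge2$ buses, each of which may stand for an area. Bus $j$ has frequency $\omega_j$, mechanical power $P_j^M$, load $P_j^L$, and net export $P_j^E$. All but the load are measured. They obey

$$M_j\dot\omega_j=-D_j\omega_j+P_j^M-P_j^L-P_j^E. \tag{1}$$

Let $v$ be the balanced vector of scheduled exports. The *textbook model*, with control based on the area control error (ACE), completes (1) by

$$\dot P^E=L\omega,\qquad \mathbf 1^TP^E=0 \tag{2a}$$

$$T_j\dot P_j^M=-P_j^M+P_j^C-\omega_j/R_j \tag{2b}$$

$$\dot P_j^C=-K_j\left(B_j\omega_j+P_j^E-v_j\right). \tag{2c}$$

Here $L$ is the Laplacian of a connected network with line coefficients $B_{ij}$, and all parameters are positive constants. For $v=0$ this is the model of [1].

Our positive results do not require (2). A *plant* is any causal system with inputs $(v,P^L)$ whose outputs satisfy (1). It includes the network, the turbines, and the installed AGC. The damping may vary with time. We know only numbers $\hat M_j,m_j,\hat D_j,\delta_j$ such that

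$$|M_j-\hat M_j|\le m_j,\qquad |D_j(t)-\hat D_j|\le\delta_j. \tag{3}$$

Define the tracking error

$$E=\|\omega\|+\|P^E-v\|+\|P^M-P^L-v\|.$$

The plant is *convergent* if $E(t)\to0$ whenever $v$ and $P^L$ converge. It is *exponentially stable* if there are $a,b>0$ such that every trajectory satisfies

$$E\le V,\qquad \dot V=-aV+b\left(\|\dot v\|+\|\dot P^L\|\right). \tag{4}$$

Here $V(0)$ is at most a constant times the distance of the initial state from the equilibrium for $(v(0),P^L(0))$. The controller will not know $a$ or $b$.

Every linear plant with a Hurwitz state matrix and $E=0$ at equilibrium has both properties. To see (4), subtract the equilibrium for the current inputs and apply variation of constants. Turbines of any order, including non-minimum-phase ones, are therefore covered.

For abstract plants we assume that closed-loop solutions exist for all $t\ge0$. This is automatic for globally Lipschitz differential equations.

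### B. Economic Dispatch (ED)

Let $\mathcal A$ partition the buses into control areas. For a load vector $d$, let $P^*(d)$ solve

$$\min_p\ \sum_jC_j(p_j)\quad\text{s.t.}\quad\sum_{j\in A}p_j=\sum_{j\in A}d_j,\quad A\in\mathcal A. \tag{5}$$

A single area gives the objective of the economic AGC in [1], and a general partition gives that of the hybrid AGC. We assume that $C_j$ is twice continuously differentiable with $0<\mu\le C_j''\le\bar\mu$, and that $P^*(0)=0$.

The optimal schedule is $S(d)=P^*(d)-d$. Marginal costs are equal within an area, so each $P_j^*$ increases with the total load of its area. Hence

$$\|P^*(d)-P^*(d')\|\le\|d-d'\|,\qquad \|S(d)-S(d')\|\le2\|d-d'\|. \tag{6}$$

A *dispatcher* is a causal system that turns a load estimate $z$ into a balanced schedule $v$. It is *convergent* if $v(t)\to S(z(\infty))$ whenever $\mathrm{Var}_\infty(z)<\infty$. It is *exponentially stable* if, for some $a'>0$ and $c_0,c_1,c_2\ge0$,

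$$\|v-S(z)\|\le c_2Z,\qquad \|\dot v\|\le c_0\|\dot z\|+c_1a'Z,\qquad \dot Z=-a'Z+\|\dot z\|, \tag{7}$$

where $Z(0)\ge0$ is at most a constant times its initial error. This implies convergence. Put $\kappa=c_0+c_1$.

The *exact dispatcher* $v=S(z)$ satisfies (7) with $c_0=2$ and $c_1=c_2=0$.

The *distributed dispatcher* is the center-free algorithm of [17], written with the scheduled line flows of [1]:

$$v_j=\sum_{i:j\to i}\gamma_{ji}-\sum_{i:i\to j}\gamma_{ij},\qquad
\dot\gamma_{ij}=\epsilon_{ij}\left(C_j'(z_j+v_j)-C_i'(z_i+v_i)\right). \tag{8}$$

It runs on any communication graph whose connected components are the control areas. Appendix A verifies (7) for all $\epsilon_{ij}>0$.

## III. ACE-Based AGC and the Limits of Smooth Designs

This section concerns the textbook model. Define

$$\chi_j(s)=s(T_js+1)(M_js+D_j)+s/R_j+K_jB_j,\qquad \psi_j(s)=T_js^2+s+K_j.$$

Consider zero load and signals proportional to $e^{st}$ with $s\ne0$. Equations (1), (2a), and (2b) determine all plant variables from $\omega$, and (2c) becomes

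$$Q(s)\omega=\mathrm{diag}(K_j)v,\qquad Q(s)=\mathrm{diag}(\chi_j)+\mathrm{diag}(\psi_j)L/s. \tag{9}$$

The nonzero eigenvalues of the plant are thus the zeros of $\det Q$. Zero is not an eigenvalue. Indeed, at an equilibrium with zero inputs the frequencies agree, summing the ACEs gives $\omega=0$, and then all variables vanish.

Put $Y_j=\chi_j/\psi_j$. An eigenvector whose eigenvalue has $\mathrm{Re}\,s\ge0$ must satisfy

$$\sum_jY_j(s)|\omega_j|^2+\frac{\omega^*L\omega}{s}=0,\qquad\omega\ne0. \tag{10}$$

We first answer the question about the bias raised in [1, Sec. III].

*Proposition 1:* If every bus satisfies

$$K_j\left(M_j+T_j\left(\sqrt{B_j}-\sqrt{D_j}\right)^2\right)<D_j+\frac1{R_j}, \tag{11}$$

then the textbook model is exponentially stable on every connected network. If bus 1 satisfies the opposite strict inequality, there is an unstable two-bus network whose second bus satisfies $B_2=D_2$ and $R_2K_2M_2<1$, and hence (11).

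*Proof:* Let $\Delta_j$ be the right side of (11) minus the left side. Expanding gives, for real $w$,

$$|\psi_j(\mathrm iw)|^2\,\mathrm{Re}\,Y_j(\mathrm iw)=\left(T_j\sqrt{D_j}\,w^2-K_j\sqrt{B_j}\right)^2+\Delta_jw^2.$$

This is positive if $\Delta_j>0$. The function $Y_j(s)-M_js$ is analytic in the closed right half-plane and tends to $D_j$ at infinity. By the minimum principle, $\mathrm{Re}\,Y_j>0$ on that half-plane, which excludes (10).

If $\Delta_1<0$, choose $w>0$ so that the square vanishes. Then $\mathrm{Re}\,Y_1(\mathrm iw)<0$. For two buses, $\det Q(s)=0$ whenever

$$Y_2(s)=-\left(1/Y_1(s)+s/B_{12}\right)^{-1}.$$

Fix $B_{12}$ so small that the right side has positive real and imaginary parts at $s=\mathrm iw$. Take $T_2=K_2=1$, $B_2=D_2$, and $1/R_2=M_2+\varepsilon$. Then

$$Y_2(s)=M_2s+D_2+\frac{\varepsilon s}{s^2+s+1}.$$

At $s=\mathrm iw$ and $\varepsilon=0$, the required equality has a unique real solution $(M_2,D_2)$, and this solution is positive. By continuity it remains positive for a nearby $s$ with $\mathrm{Re}\,s>0$ and a small $\varepsilon>0$. ■

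Now consider adding ED by a *smooth scheduler*

$$\dot\xi=\Phi(\xi,\omega,P^M,P^E),\qquad v=\Psi(\xi,\omega,P^M,P^E). \tag{12}$$

Here $\xi$ has any finite dimension, $\Phi$ and $\Psi$ are $C^1$ and vanish at the origin, and $\Psi$ is balanced. The scheduler may be centralized and may depend on $L$ and the costs. It does not depend on $T_j,R_j,K_j,B_j$.

*Theorem 2:* Fix the network and the costs, with a single control area. Fix two distinct positive parameter vectors $(M,D)$ and $(M',D')$ that differ only at bus 1. Every smooth scheduler has at least one of the following properties.

1. Some textbook plant with one of these parameter vectors is exponentially stable, but its closed loop with (12), linearized at the origin, has an eigenvalue with positive real part.
2. The linearized scheduler has zero transfer function from $P_1^M$ to $v$. In that case, whenever the linearized closed loop is Hurwitz, the equilibrium near the origin for a small load $\varepsilon\neq0$ at bus 1 has $v=o(\varepsilon)$ and does not solve (5).

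*Proof:* See Appendix B. ■

Thus no smooth scheduler makes the ED optimum exponentially stable for all stable textbook plants, however close the two parameter vectors are.

## IV. Economic AGC by Separation

Choose any $k,\tau>0$. Each bus runs three filters on its own measurements:

$$\tau\dot\nu_j=\omega_j-\nu_j \tag{13a}$$

$$\tau\dot y_j=P_j^M-P_j^E-\hat D_j\omega_j-y_j \tag{13b}$$

$$\tau\dot\rho_j=\delta_j|\omega_j|-\rho_j,\qquad\rho_j(0)\ge0. \tag{13c}$$

It forms the interval

$$I_j=[\hat y_j-r_j,\ \hat y_j+r_j],\qquad \hat y_j=y_j-\hat M_j\dot\nu_j,\qquad r_j=\rho_j+m_j|\dot\nu_j| \tag{13d}$$

and updates its load estimate by

$$\dot z_j=k\left(\Pi_{I_j}(z_j)-z_j\right), \tag{13e}$$

where $\Pi_{I_j}$ is the projection onto $I_j$. The estimate $z$ is fed to a dispatcher, and the resulting schedule is sent to the existing AGC. The governors are left unchanged.

No measurement is differentiated, since $\dot\nu_j$ is given by (13a). The vector field is globally Lipschitz. When $m_j=\delta_j=\rho_j(0)=0$, the observer is linear.

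*Lemma 3:* Along any signals satisfying (1) and (3), there is a function $f_j$ with

$$\tau\dot f_j=P_j^L-f_j,\qquad f_j(t)\in I_j(t).$$

Moreover, $W_j=|z_j-f_j|+|f_j-P_j^L|$ satisfies

$$\dot W_j\le-|\dot z_j|+|\dot P_j^L|, \tag{14a}$$

and

$$|z_j-f_j|\le|\dot z_j|/k+2r_j. \tag{14b}$$

*Proof:* Define $\zeta_j$ by $\tau\dot\zeta_j=(D_j-\hat D_j)\omega_j-\zeta_j$ and $\zeta_j(0)=0$. Comparison with (13c) gives $|\zeta_j|\le\rho_j$. Put

$$f_j=y_j-M_j\dot\nu_j-\zeta_j.$$

Then $|f_j-\hat y_j|\le r_j$. By (1),

$$\tau\dot f_j+f_j=P_j^M-P_j^E-M_j\dot\omega_j-D_j\omega_j=P_j^L.$$

If $\dot z_j\ne0$, then $z_j$ lies outside $I_j$ and moves toward every point of $I_j$, including $f_j$. Likewise, $f_j$ always moves toward $P_j^L$. Therefore

$$\frac d{dt}|z_j-f_j|\le-|\dot z_j|+|\dot f_j|,\qquad \frac d{dt}|f_j-P_j^L|\le-|\dot f_j|+|\dot P_j^L|.$$

Adding these gives (14a). For (14b), note that $z_j$ is at distance $|\dot z_j|/k$ from an interval of length $2r_j$ containing $f_j$. ■

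Integrating (14a) gives

$$\mathrm{Var}_t(z_j)\le W_j(0)+\mathrm{Var}_t(P_j^L).$$

This bound does not involve the response of the plant. Frequency transients can delay the estimate, but they cannot keep it oscillating. Write $W=\sum_jW_j$.

*Theorem 4 (Separation):* Connect a plant satisfying (1) and (3), the observer (13), and a dispatcher. Let $k,\tau>0$ and $m_j,\delta_j\ge0$ be arbitrary.

1. If the plant and the dispatcher are convergent and $\mathrm{Var}_\infty(P^L)<\infty$, then, from every initial state, $\omega\to0$ and $P^M\to P^*(P^L(\infty))$.
2. If both are exponentially stable, there are $c,\alpha>0$ such that, for every initial state and every load,

$$\|\omega\|+\|P^M-P^*(P^L)\|+\|z-P^L\|\le c\,e^{-\alpha t}\Xi+c\int_0^te^{-\alpha(t-s)}\|\dot P^L(s)\|\,ds. \tag{15}$$

Here $\Xi=V(0)+Z(0)+W(0)+\|\nu(0)\|+\|\rho(0)\|$ measures the initial error and vanishes at equilibrium. For any $k_0>0$, the same constants serve for all $k\ge k_0$.

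*Proof:* In the first case, $z$ has finite variation by Lemma 3, so it has a limit. The dispatcher gives $v\to S(z(\infty))$. This schedule is balanced whether or not the estimate is correct, so the plant gives $E\to0$.

In particular $\omega\to0$, and hence $r_j\to0$. Since $f_j\to P_j^L(\infty)$, the interval $I_j$ shrinks to that point. Thus

$$\dot z_j\to k\left(P_j^L(\infty)-z_j(\infty)\right).$$

This limit must be zero because $z_j$ converges. Hence $z(\infty)=P^L(\infty)$, and $E\to0$ gives the first claim. The second is proved in Appendix C. ■

*Remark:* Stability of the AGC is also necessary for this scheme. For constant load and any initial plant state, take $\nu(0)=\omega(0)$ and $y(0)=z(0)=P^L$, and start the dispatcher at equilibrium. Then $W(0)=0$, so $z$ and $v$ never move. The closed loop therefore contains every trajectory of the plant under the constant optimal schedule.

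By Proposition 1, the controller (8), (13) solves ED on every connected textbook network throughout the range (11). Theorem 4 also shows that the uncertainty in Theorem 2 is essential: with known inertia and damping, the linear observer and (8) form a smooth scheduler.

The next result quantifies the price of uncertainty under fluctuating load.

*Corollary 5:* Use the exact dispatcher with an exponentially stable plant. Suppose that all states and the load start at zero. Put $\Gamma=b/a$ and $h=\max_j(\delta_j+2m_j/\tau)$. Then

$$\int_0^t\left(\|\omega\|+\|P^M-P^*(P^L)\|\right)ds\le\left(3\Gamma+\frac2k+2\tau+12h\Gamma\right)\mathrm{Var}_t(P^L). \tag{16}$$

*Proof:* Write $\mathcal T=\mathrm{Var}_t(P^L)$. Lemma 3 and (6) give $\mathrm{Var}_t(z)\le\mathcal T$ and $\mathrm{Var}_t(v)\le2\mathcal T$. By (4), $\int V\le3\Gamma\mathcal T$.

The filters have unit $L^1$ gain, so $\int\|r\|\le h\int\|\omega\|\le3h\Gamma\mathcal T$. Also $\int\|f-P^L\|=\tau\mathrm{Var}_t(f)\le\tau\mathcal T$. By (14b),

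$$\int\|z-P^L\|\le(1/k+\tau+6h\Gamma)\mathcal T.$$

The integrand in (16) is at most $V+2\|z-P^L\|$. ■

*Remark:* The term $3\Gamma$ is what (4) gives for a dispatcher that is told the true load. The uncertainty enters additively through $h\Gamma$, whereas a small-gain argument would require this product to be small. Some such term is unavoidable. Replacing $D_1$ by $D_1+\delta$ and $P_1^L$ by $P_1^L-\delta\omega_1$ changes no measurement, but moves $P^*$ by $\delta|\omega_1|$. A large $k$ is thus always safe, but it does not make convergence arbitrarily fast.

For asymptotic convergence, even the bounds (3) can be dropped.

*Corollary 6:* Suppose $M_j$ is unknown and $D_j(t)$ has an unknown bound. Set $\hat M_j=\hat D_j=0$ and $m_j=\delta_j=1$. Give $I_j$ the radius $g_jr_j$, where $\dot g_j=|\dot z_j|$ and $g_j(0)=0$. Then part 1 of Theorem 4 still holds.

*Proof:* Let $g_j^*=\max\{M_j,\sup_t|D_j(t)|\}$. The construction in Lemma 3 gives $|f_j-\hat y_j|\le g_j^*r_j$. If $g_j$ never reaches $g_j^*$, then $\mathrm{Var}_\infty(z_j)\le g_j^*$. Otherwise $f_j\in I_j$ from some time on, and (14a) holds thereafter.

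In both cases $z_j$ has finite variation and $g_j$ is bounded. As before, $\omega\to0$ and $I_j$ shrinks to $P_j^L(\infty)$, which completes the argument. ■

## V. Hybrid AGC and Lossy Networks

The hybrid AGC of [1] is meant to confine a disturbance to its own control area, and it is proved to do so in steady state. For the schedules, our controller achieves this at all times, even with inexact parameters.

*Corollary 7:* Let (1) and (3) hold, and let all states start at zero. Use the exact or the distributed dispatcher. If $P_j^L\equiv0$ throughout a control area, then $v_j\equiv0$ throughout that area. With the exact dispatcher, every area $A$ also satisfies

$$\sum_{j\in A}\mathrm{Var}_t(v_j)\le2\sum_{j\in A}\left(|P_j^L(0)|+\mathrm{Var}_t(P_j^L)\right).$$

*Proof:* Here $W_j(0)=|P_j^L(0)|$, so Lemma 3 bounds $\mathrm{Var}_t(z_j)$ by the summand on the right. Both dispatchers act separately on each area and stay at zero when their input is zero. The inequality follows from (6) applied to $A$. ■

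We now allow nonlinear power flows and losses. Meter each line at one point, so that $P^E$ remains balanced. Suppose the change in losses assigned to bus $j$ is a function $\ell_j(P^E)$, with $\ell(0)=0$. Then (1) becomes

$$M_j\dot\omega_j=-D_j\omega_j+P_j^M-P_j^L-P_j^E-\ell_j(P^E). \tag{17}$$

The function $\ell$ is unknown. We know only constants $\eta_{ji}\ge0$ such that, for balanced $u,u'$ near zero,

$$|\ell_j(u)-\ell_j(u')|\le\sum_i\eta_{ji}|u_i-u_i'|. \tag{18}$$

Put $\eta=\max_i\sum_j\eta_{ji}$, and replace (13c) by

$$\tau\dot\rho_j=\delta_j|\omega_j|+\sum_i\eta_{ji}|P_i^E-v_i|-\rho_j. \tag{19}$$

This requires the interchange errors to be communicated.

Let $\Lambda=P^L+\ell(v)$. Lemma 3 now holds with $\Lambda$ in place of $P^L$. In its proof, add $\ell_j(P^E)-\ell_j(v)$ to the input of $\zeta_j$; (18) and (19) preserve $|\zeta_j|\le\rho_j$.

*Theorem 8:* Let the plant be a $C^1$ system $\dot x=F(x,v,P^L)$ with $F(0,0,0)=0$, whose outputs are $C^1$ functions of $x$ and which satisfies (3), (17), and (18). Suppose that $\partial_xF(0,0,0)$ is Hurwitz and that $\omega=0$ and $P^E=v$ at nearby equilibria. Use the observer with (19) and either dispatcher of Section II-B, and assume

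$$\eta\kappa<1.$$

Then there is $\varepsilon>0$, independent of $k,\tau,m_j,\delta_j$, with the following property. If

$$\|x(0)\|+\|v(0)\|+Z(0)+W(0)+\|P^L(0)\|+\mathrm{Var}_\infty(P^L)\le\varepsilon,$$

the solution exists for all time and satisfies (15), with $\Lambda$ in place of $P^L$ on the left side.

*Proof:* See Appendix C. ■

The limiting generation solves (5) for the load plus the actual losses. The losses themselves are not minimized. For the exact dispatcher the condition is $\eta<1/2$, which involves neither the plant dynamics nor any gain.

## VI. Case Study

We apply the results analytically to the continuous-time model with the data of [1, Tables I and II]. There, $T_j=4$, $R_j=0.05$, and $K_j=2$. Condition (11) holds for all positive biases below the following limits.

| Area | $M_j$ | $D_j$ | Bias used in [1] | Limit from (11) |
|---|---|---|---|---|
| 1 | 3 | 1 | 2 | 5.61 |
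| 2 | 2.5 | 1.5 | 3 | 7.08 |
| 3 | 4 | 1.2 | 2 | 5.66 |
| 4 | 3.5 | 1.4 | 3 | 6.37 |

The conventional AGC is therefore exponentially stable on every textbook network built from these areas. By Theorem 4, so is its combination with (8) and (13), for all gains.

The economic AGC of [1, eq. (12)] does not have this property. Join two copies of area 1 by a line with $B_{12}=26$. Take $C_j(p)=p^2/28$, which leaves the governor unchanged. That scheme then consists of (1) and (2), with $v_2=-v_1$ and

$$\dot v_1=\frac{\epsilon_\gamma}{7}\left(3(\omega_1-\omega_2)-\frac{P_1^C-P_2^C}{2}\right).$$

For $\epsilon_\gamma=77$, the antisymmetric modes have characteristic polynomial

$$12s^5+7s^4+493s^3+210s^2+5010s+1144.$$

The first column of its Routh array is approximately $(12,\,7,\,133,\,49.5,\,-22.8,\,1144)$. There are two unstable eigenvalues.

Finally, consider the lossy flow model of [1, Sec. VI], with half of each line's loss assigned to each end. Let $\varrho_e$ be the ratio of resistance to reactance on line $e$, and let $\theta_e$ be its angle difference. A change $dP_e$ in the metered flow changes each half of the loss by $\varrho_e\tan\theta_e\,dP_e$.

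When all $|\theta_e|<\pi/2$, incremental flows follow a potential and are acyclic, so $|dP_e|\le\|dP^E\|/2$. Thus (18) holds with $\eta=\sum_e\varrho_e\sup|\tan\theta_e|$. The data give $\sum_e\varrho_e<0.434$. The loss condition $\eta<1/2$ therefore holds locally whenever all nominal angle differences are at most $45^\circ$ in magnitude.

## VII. Conclusion

In a lossless network, AGC and ED can be designed separately and then run together at any gain. A local deadband observer preserves their exponential stability under bounded uncertainty of any size in inertia and damping. No smooth scheduler of the form (12) does so for all stable textbook plants. Our result for lossy nonlinear networks is local, and the global results assume that the AGC can track every balanced schedule. A global theory with saturating generators remains open.

## Appendix

### A. The Distributed Dispatcher

Let $L_\epsilon$ be the communication Laplacian with weights $\epsilon_{ij}$. Let $\lambda$ and $\bar\lambda$ be its smallest positive and largest eigenvalues. (If there are no links, $v=S(z)=0$.)

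The error $e=v-S(z)$ sums to zero on each area, so it lies in the range of $L_\epsilon$. Since $L_\epsilon\nabla C(P^*(z))=0$,

$$\dot v=-L_\epsilon\left(\nabla C(P^*(z)+e)-\nabla C(P^*(z))\right).$$

Put $\vartheta=(e^TL_\epsilon^+e)^{1/2}$. Strong convexity and (6) give

$$\dot\vartheta\le-\mu\lambda\vartheta+2\lambda^{-1/2}\|\dot z\|.$$

With $a'=\mu\lambda$ and $Z(0)=\sqrt\lambda\,\vartheta(0)/2$, comparison gives $\vartheta\le2Z/\sqrt\lambda$. Also $\|e\|_2\le\bar\lambda^{1/2}\vartheta$ and $\|\dot v\|_2\le\bar\lambda\bar\mu\|e\|_2$. Hence (7) holds with

$$c_0=0,\qquad c_2=2\sqrt{n\bar\lambda/\lambda},\qquad c_1=c_2\frac{\bar\lambda\bar\mu}{\lambda\mu}.$$

In particular, $\kappa$ is unchanged when all $\epsilon_{ij}$ are multiplied by the same factor.

### B. Proof of Theorem 2

Let $H_\omega,H_M,H_E$ be the transfer matrices of the linearized scheduler. Write $M,D$ for the diagonal parameter matrices, and define

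$$N(s)=H_\omega+H_M(Ms+D+L/s)+H_EL/s,$$

$$\phi(s)=N(s)\mathbf 1=H_\omega\mathbf 1+H_M(Ms+D)\mathbf 1.$$

Schedules are balanced, so $\mathbf 1^T\phi\equiv0$. By (9), a nonzero root of $\det(Q-\mathrm{diag}(K_j)N)$ outside the spectrum of $\partial_\xi\Phi(0)$ is a closed-loop eigenvalue.

*1) The case $\phi\equiv0$ for both parameter vectors.* Subtracting the two identities shows that the first column of $H_M$, multiplied by $(M_1-M_1')s+D_1-D_1'$, is zero. So that column is zero.

Apply a unit load at bus 1 to the linearized closed loop. Start the scheduler at zero and the plant at its equilibrium for this load and $v=0$. The only nonzero measurement is $P_1^M$, so $v\equiv0$.

If the linearized closed loop is Hurwitz, this trajectory tends to its unique equilibrium, which therefore has $v=0$. The implicit function theorem gives $v=o(\varepsilon)$ for the nonlinear loop with load $\varepsilon$. Equal marginal costs would require $|v_2|\ge\mu|\varepsilon|/(n\bar\mu)$. This proves property 2.

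For the rest of the proof, fix a parameter vector with $\phi\not\equiv0$. We prove property 1.

*2) A family of plants.* Choose $w>0$ such that $\mathrm iw$ is outside the spectrum of $\partial_\xi\Phi(0)$ and $\phi(\mathrm iw)\ne0$. Put $\bar M=\sum_jM_j$, $\bar D=\sum_jD_j$, and

$$J=2\mathrm iw\left(\bar M+T\bar D+\mathrm iwT\bar M\right).$$

The argument of $J$ is strictly increasing in $T>0$ and lies in $(\pi/2,\pi)$. We can therefore choose $T$ such that $w^2TM_j>D_j$ for all $j$ and $\mathrm{Re}(\phi(\mathrm iw)/J)\ne0$.

This real vector is balanced, so it has a positive entry. Hence there is a vector $\sigma$ with positive entries such that

$$\mathrm{Re}\left(\sigma^T\phi(\mathrm iw)/J\right)>0. \tag{20}$$

For small $\varepsilon,\varsigma>0$, define a textbook plant by

$$T_j=T,\quad \frac1{R_j}=w^2TM_j-D_j,\quad K_j=\varepsilon\sigma_j,\quad K_jB_j=(1-\varsigma)w^2(M_j+TD_j).$$

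Its state matrix is polynomial in $(\varepsilon,\varsigma)$, and

$$\chi_j(s)=(s^2+w^2)(TM_js+M_j+TD_j)-\varsigma w^2(M_j+TD_j).$$

*3) These plants are stable.* First set $\varepsilon=\varsigma=0$. Suppose $Q(s)\omega=0$ with $s\ne0$ and $\omega\ne0$. With $\mathsf m=\omega^*M\omega$, $\mathsf d=\omega^*D\omega$, and $\mathsf l=\omega^*L\omega$, we obtain

$$(s^2+w^2)(T\mathsf ms+\mathsf m+T\mathsf d)+(Ts+1)\mathsf l=0.$$

If $\mathsf l>0$, this cubic has positive coefficients and second Hurwitz determinant $T^2\mathsf d\mathsf l>0$, so it is Hurwitz. If $\mathsf l=0$, its roots are $\pm\mathrm iw$ and a negative number. By continuity, only eigenvalues near $0$ and $\pm\mathrm iw$ need attention.

Choose a disk around zero on which each $\chi_j$ is nonzero, $|\arg\chi_j|\le\pi/12$, and $|\arg(1+Ts)|\le\pi/12$, uniformly for $0\le\varsigma\le1/2$. For nonzero $s$ in this disk and in the closed first quadrant, $\arg\psi_j\in[0,7\pi/12]$. Every nonzero term of (10) then has argument in $[-2\pi/3,\pi/12]$. This sector has opening less than $\pi$, so the terms cannot sum to zero. By conjugation, and since zero is not an eigenvalue when $\varepsilon>0$, the disk contains no eigenvalue with $\mathrm{Re}\,s\ge0$.

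At $(s,\varepsilon,\varsigma)=(\mathrm iw,0,0)$ we have $Q=(1+\mathrm iwT)L$. Its adjugate is a nonzero multiple of $\mathbf 1\mathbf 1^T$. By Jacobi's formula, $d(\det Q)$ is a nonzero multiple of

$$\mathbf 1^T(dQ)\mathbf 1=J\,ds-w^2(\bar M+T\bar D)\,d\varsigma.$$

So there is a unique root $s(\varepsilon,\varsigma)$ near $\mathrm iw$, and it is smooth in the parameters. When $\varsigma=0$ we have $Q(\mathrm iw)\mathbf 1=0$, so $s(\varepsilon,0)=\mathrm iw$. Since $\mathrm{Re}\,J<0$, we have $\partial_\varsigma\mathrm{Re}\,s<0$ near $(0,0)$. The plant is therefore exponentially stable for all sufficiently small $\varepsilon,\varsigma>0$.

*4) The closed loop is unstable.* Apply the same calculation to $\det(Q-\varepsilon\,\mathrm{diag}(\sigma)N)$. It has a smooth root $\tilde s(\varepsilon,\varsigma)$ with

$$\tilde s(0,0)=\mathrm iw,\qquad\partial_\varepsilon\tilde s(0,0)=\sigma^T\phi(\mathrm iw)/J.$$

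By (20), $\mathrm{Re}\,\tilde s(\varepsilon,0)>0$ for small $\varepsilon>0$. Fix such an $\varepsilon$, and take $\varsigma>0$ small enough that the real part stays positive. The resulting plant is exponentially stable and its closed loop is unstable. ■

### C. Proof of Convergence

We treat the lossless and lossy cases together. Use $\Lambda$ in place of $P^L$ in the definitions of $E$ and $W$. In the lossless case, $\Lambda=P^L$ and $\eta=0$.

*1) Proof of Theorem 4, part 2.* Put $u=\|\dot z\|$, $p=\|\dot P^L\|$, and $\beta=1-\eta\kappa>0$. By (7) and (18),

$$\|\dot v\|\le c_0u+c_1a'Z=\kappa u-c_1\dot Z,\qquad\|\dot\Lambda\|\le p+\eta\|\dot v\|. \tag{21}$$

Let $U_0=W+\eta c_1Z$. Summing (14a) and using (21) gives

$$\dot U_0\le-\beta u+p. \tag{22}$$

The remaining errors satisfy

$$\begin{aligned}
\dot Z&=-a'Z+u,\\
\dot V&\le-aV+b(c_1a'Z+c_0u+p),\\
\tfrac d{dt}\|f-\Lambda\|&\le-\|f-\Lambda\|/\tau+\eta(c_1a'Z+c_0u)+p,\\
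\tau\tfrac d{dt}\|\nu\|&\le-\|\nu\|+V,\\
\tau\tfrac d{dt}\|\rho\|&\le-\|\rho\|+\left(\eta+\max_j\delta_j\right)V.
\end{aligned}$$

With $u$ and $p$ regarded as inputs, this system is triangular with negative diagonal, and its coefficients do not involve $k$. Choose positive weights successively from the last row to the first. This gives a weighted sum $U_1$ of the five errors with

$$\dot U_1\le-\alpha_1U_1+G_1(u+p)$$

for some $\alpha_1,G_1>0$. Rescale the weights so that $G_1\le\beta/2$. Then $U=U_0+U_1$ satisfies

$$\dot U\le-\tfrac\beta2u-\alpha_1U_1+2p. \tag{23}$$

We have $\|r\|\le\|\rho\|+(\max_jm_j/\tau)(V+\|\nu\|)$. Hence (14b) gives

$$U_0\le u/k+2\|r\|+\|f-\Lambda\|+\eta c_1Z\le u/k+G_2U_1,$$

with $G_2$ independent of $k$. For $k\ge k_0$, (23) therefore implies

$$\dot U\le-\alpha U+2p,\qquad\alpha=\min\left\{\frac{\beta k_0}2,\ \frac{\alpha_1}{1+G_2}\right\}. \tag{24}$$

Finally, $\|z-\Lambda\|\le W$, and (4), (6), and (7) give

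$$\|\omega\|+\|P^M-P^*(\Lambda)\|\le V+c_2Z+2W.$$

Both bounds are at most a constant times $U$, and $U(0)$ is at most a constant times $\Xi$. Integrating (24) proves (15). ■

*2) Proof of Theorem 8.* The implicit function theorem gives a $C^1$ equilibrium map $\bar x(v,P^L)$ near zero. Put $\tilde x=x-\bar x(v,P^L)$. As $(x,v,P^L)\to0$,

$$F(x,v,P^L)=\left(\partial_xF(0,0,0)+o(1)\right)\tilde x.$$

Let $|\cdot|_*$ be the norm defined by a quadratic Lyapunov function of this Hurwitz matrix. On a small compact neighborhood $\Omega$ of the origin in $(x,v,P^L)$, condition (18) applies and

$$\tfrac d{dt}|\tilde x|_*\le-a|\tilde x|_*+b_0\left(\|\dot v\|+p\right)$$

for some $a,b_0>0$. By (17), $E=0$ at $\bar x$, so $E$ is at most a constant times $|\tilde x|_*$. Thus (4) holds while the trajectory remains in $\Omega$.

During that time, (22) and (21) give

$$\mathrm{Var}_t(z)\le\frac{W(0)+\eta c_1Z(0)+\mathrm{Var}_t(P^L)}{\beta},\qquad \mathrm{Var}_t(v)\le\kappa\,\mathrm{Var}_t(z)+c_1Z(0).$$

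It follows that $\|v\|$, $\|P^L\|$, $|\tilde x|_*$, and $\|x\|$ are all at most $G_3\varepsilon$. The constant $G_3$ depends only on the plant, the dispatcher, and $\eta$.

Choose $\varepsilon$ so small that these bounds keep the trajectory strictly inside $\Omega$. There is then no first exit time. The controller states cannot escape in finite time, because their equations are globally Lipschitz with bounded inputs. The solution is global, and the argument of part 1 applies for all $t$. ■
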